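# Optimal multiple change-point detection under autoregressive noise is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent Gaussian noise, dynamic programming (DP) finds the maximum likelihood segmentation of $n$ observations in polynomial time, and each cost function stored by the pruned DP algorithm has at most $2n-1$ intervals. We show that these guarantees do not extend to autoregressive noise. For AR(1) noise with a known coefficient $\rho$, finding the best segmentation for a given number of segments, or for a given penalty, is NP-hard. Under the Exponential Time Hypothesis it takes time exponential in $n$. This holds for infinitely many fixed values of $\rho$, all close to 1, and for certain fixed seasonal models arbitrarily close to white noise. Conditional least squares with an unknown $\rho$ is NP-hard as well. For every $\rho\in(0,1)$, the number of intervals can be exponential in $n$. Our hard signals use polynomially many digits. In contrast, on data drawn from a fixed AR(1) model with any mean, the penalized problem with a moderate penalty is solved exactly in polynomial time with high probability.

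## 1 Introduction

The least-squares segmentation of a signal into $K$ segments is computed by DP in $O(Kn^2)$ time [1]. Rigaill [10] made this practical for long signals by storing the optimal cost as a function of the last mean, and proved that this function has at most $2n-1$ intervals. The same idea solves the penalized problem [9]. These criteria are likelihoods for independent noise, whereas many series are autocorrelated.

Two routes have been taken for AR(1) noise. Chakar et al. [5] note that the likelihood couples consecutive means, regard it as impossible to optimize efficiently, and replace it by another criterion. Romano et al. [11] keep the coupling and extend the functional recursion, in a model that also allows a random-walk drift. Their algorithm is exact and fast in practice. Related recursions on a scalar state are polynomial in some problems [3] and have only exponential bounds in others [8]. For the change in mean under AR(1) noise, we know of neither a polynomial bound nor a hardness result.

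We consider $Y_t=\mu_t+Z_t$, where $Z$ is stationary and $Z_t-\rho Z_{t-s}$ are independent standard Gaussian variables. Throughout, $0<\rho<1$, and the lag is $s=1$ unless stated otherwise. Up to a constant, minus twice the log-likelihood is $L(Y-\mu)$, with
$$L(e)=(1-\rho^2)\sum_{t\le s}e_t^2+\sum_{t>s}(e_t-\rho e_{t-s})^2 .$$
A segmentation is a set $m\subset[\![1,n-1]\!]$ of change-points. We write $V_m$ for the vectors with $\mu_t=\mu_{t+1}$ for all $t\notin m$, and set
$$R(m)=\min_{\mu\in V_m}L(Y-\mu),\qquad F(m)=R(m)+\beta|m| .$$
The *constrained problem* is to minimize $R(m)$ over $|m|=K-1$. The *penalized problem* is to minimize $F(m)$. The input consists of rational data, together with $K$ or $\beta$.

**Theorem 1.** *Both problems are NP-hard for each of the following fixed noise models:*

1. *$s=1$ and $\rho=1-1/q$, for every multiple $q$ of a certain integer $q_0$;*
2. *$s=1$ and a certain algebraic $\rho\in(0.998,0.999)$;*
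3. *for any prescribed $\rho_0>0$, a certain lag $s$ and algebraic $\rho<\rho_0$.*

*In each case, the Exponential Time Hypothesis (ETH) excludes a run-time of $2^{o(n)}$ times a polynomial in the input length.*

Under ETH, the enumeration of all $2^{n-1}$ segmentations is thus optimal up to the constant in the exponent. Case 3 shows that hardness does not require strong dependence.

**Corollary 2.** *Both problems are NP-hard if $L(e)$ is replaced by the conditional sum of squares with an unknown coefficient, $\min_{|\varphi|\le1}\sum_{t\ge2}(e_t-\varphi e_{t-1})^2$.*

Let $H_n(z)$ be the minimum of $L(Y-\mu)+\beta|m|$ over all $m$ and all $\mu\in V_m$ with $\mu_n=z$. This is the function a pruned DP algorithm stores.

**Theorem 3.** *For every $\rho\in(0,1)$ there is $c>0$ such that, for all large $n$ and some $Y$ and $\beta$, the function $H_n$ has at least $2^{cn}$ distinct quadratic pieces. The same holds for the constrained problem with a suitable $K$.*

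**Theorem 4.** *Fix $\rho\in(0,1)$ and let $\beta\ge1$. There is an exact algorithm for the penalized problem which, if $Y=\mu^*+Z$ for any $\mu^*\in\mathbb R^n$, stops after $O(\beta n^6/\alpha)$ operations on real numbers with probability at least $1-\alpha$.*

Our hardness results are in the weak sense, and $q_0$ is very large. We do not know whether the AR(1) problem is hard for every fixed $\rho$, for instance $\rho=1/2$.

Section 2 explains the main idea. Section 3 constructs the signals and Section 4 illustrates their ingredients. Section 5 proves the lower bounds and Section 6 proves Theorem 4.

## 2 From independent to autoregressive noise

For $s=1$, let $\gamma_t(z',z)=(Y_{t+1}-z-\rho(Y_t-z'))^2$. The functional recursion is
$$H_{t+1}(z)=\min\Big\{H_t(z)+\gamma_t(z,z),\ \min_{z'}\{H_t(z')+\gamma_t(z',z)\}+\beta\Big\}.$$
If $\rho=0$, the second term is a single quadratic, so each step creates one candidate. If $\rho>0$, information passes through a change-point, and every candidate may have two descendants.

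We use the segment means to carry a running sum, which is the classical way to encode Subset Sum in a scalar recursion. The obstacle is that the data control only the linear part of the cost. For $n\ge2s$ its quadratic part is $L=\rho Q$, where
$$Q(e)=\tau\sum_te_t^2+\sum_{t>s}(e_t-e_{t-s})^2+\partial(e),\qquad \tau=\frac{(1-\rho)^2}{\rho},\tag{1}$$
and $\partial(e)=(1-\rho)\big(\sum_{t\le s}e_t^2+\sum_{t>n-s}e_t^2\big)$.

Moving a change-point alters the restriction of $Q$ to $V_m$. The running sum is attenuated at every change-point, so even a small alteration can overwhelm it. We therefore need two different patterns of change-points that transmit *exactly* the same quadratic form. We also need a signal on which these two patterns tie and all others lose.

## 3 Construction

The *mass* of a run of points is $\tau$ times its length. A *staircase* is a target vector $T$ made of $N+1$ constant *plateaus*, numbered from $0$, separated by $N$ *switches*. Plateau $0$ has level $0$.

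A switch with parameters $(k,h,J)$ consists of three runs of integer lengths $k$, $(h-1)k$ and $k$. We write $w=k\tau$ for the mass of its first run. Up to an additive constant, the target and its two *nominal fits* are:

| | left plateau | run 1 | run 2 | run 3 | right plateau |
|---|---|---|---|---|---|
| target $T$ | $J$ | $hJ$ | $0$ | $-hJ$ | $-J$ |
| early fit | $J$ | $hJ$ | $-J$ | $-J$ | $-J$ |
| late fit | $J$ | $J$ | $J$ | $-hJ$ | $-J$ |

We number the four run boundaries from 1 to 4. The *early* state has change-points at boundaries 1 and 2, and the *late* state at 3 and 4. A segmentation is *regular* if each switch is in one of these states and there is no other change-point. It then has $2N+1$ segments.

We use three designs. Each has at most two types of switch, fixed independently of $N$, and comes with a penalty $\beta=\rho\lambda$.

- **(a)** $s=1$, $J=1$, $w\le1/100$ and $6.99\le h\le7$. The plateaus have a common mass of at least 32, and $\lambda=64$.
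- **(b)** $s=1$, $J=1$, $h=7$, and all switches have the same $w\ge50$. The plateaus have length at least $100k$, and $\lambda=25w$.
- **(c)** $\tau\ge20$, $k=1$, $h\ge1000$, $J=1/h$ and $s\ge2h^2$. The plateaus have length $2s$, and $\lambda=3\tau/4$.

Take a regular segmentation with states $\sigma_1,\dots,\sigma_N$, and a vector $e\in V_m$ equal to $x_j$ on plateau $j$. We minimize $Q(e)$ over the levels of the isolated runs. With $\theta=1/(2+w)$, we have
$$\min_y\{(y-x)^2+(x'-y)^2+wy^2\}=x^2+x'^2-\theta(x+x')^2 .$$
In addition, $s-1$ pairs $(t-s,t)$ straddle each isolated run. So the minimum is $\sum_jq_{j,\sigma_j}(x_{j-1},x_j)$, where
$$q_{j,\sigma}(x,x')=(s-\theta_j)(x^2+x'^2)-2\kappa_jxx'+p_jx^2+p'_jx'^2+\begin{cases}a_jx'^2&\text{(early)}\\ a_jx^2&\text{(late).}\end{cases}\tag{2}$$
Here $\kappa_j=s-1+\theta_j$ and $a_j=h_jw_j$. The numbers $p_j,p'_j$ are half the masses of the adjacent plateaus, except that an outermost plateau contributes its whole mass plus $s(1-\rho)$. Note that $q_{j,\sigma}(x,x')\ge\tau(x^2+x'^2)$.

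The next proposition says that the data can set everything except these quadratic parts. It is proved in the appendix.

**Proposition 3.1.** *Fix one of the designs. Let $f_{j,\sigma}$ be any polynomials of degree two with quadratic parts $q_{j,\sigma}$, and let $\Lambda>0$. There exist a signal $Y$ and numbers $\varepsilon>0$ and $C=O(n)$ with the following properties.*

**Control.** *Let $m$ be regular with states $\sigma$, and let $x\in\mathbb R^{N+1}$. Over the $\mu\in V_m$ that equal $T+\varepsilon x_j$ on plateau $j$ for all $j$, the minimum of $L(Y-\mu)+\beta|m|$ is*
$$C+\rho\varepsilon^2\sum_{j=1}^Nf_{j,\sigma_j}(x_{j-1},x_j).$$

**Exclusion.** *If $m$ is not regular, then $F(m)>C+\rho\varepsilon^2\Lambda$.*

**Size.** *If $\rho$ is algebraic and the inputs lie in $\mathbb Q(\rho)$, then $Y$, $\varepsilon$ and $C$ can be computed in polynomial time.*

## 4 An example

**A switch.** For $k=J=1$ and $h=7$, the target reads
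$$\dots,1,1,\ 7,\ 0,0,0,0,0,0,\ -7,\ -1,-1,\dots$$
The early fit isolates the $7$ and attaches the next seven points to the right plateau. These points have mean $-1$, so they do not pull that plateau up or down. The late fit behaves symmetrically. The choice of state therefore has no effect on the neighbouring levels, and a small change of the data can give it any small effect we want.

**Two patterns with the same quadratic form.** Take $\rho=2/3$, so that $\tau=1/6$. Consider four segments with levels $x,u,v,x'$ and lengths $(2,3,12,1)$. Their terms in (1), without $\partial$, are
$$\tfrac13x^2+(x-u)^2+\tfrac12u^2+(u-v)^2+2v^2+(v-x')^2+\tfrac16x'^2 .$$
The minimum over $u$ and $v$ is $(8x^2-2xx'+8x'^2)/9$. This is symmetric, so the lengths $(1,12,3,2)$ give the same form.

Such a coincidence is a relation in the semigroup generated by $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\tau&1\end{smallmatrix}\right)$. Relations of this kind were studied by Brenner and Charnow [4]. In Section 5.2 we build one out of switches.

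## 5 Worst case complexity

### 5.1 Number of intervals

We prove Theorem 3. Design (b) exists for every $\rho$, with $N=\Omega(n)$. We choose the $f_{j,\sigma}$ one switch at a time so that the following holds.

> Each history $(\sigma_1,\dots,\sigma_j)$ is, for some $y$, the only history that minimizes $\sum_{i\le j}f_{i,\sigma_i}(x_{i-1},x_i)-yx_j$ over states and levels.

This is trivial for $j=0$, with $y=0$. Assume it for $j-1$, and first take $f_{j,\sigma}=q_{j,\sigma}$. Let $\omega$ be a history of length $j-1$, with parameter $y$ and optimal last level $x$.

Since $\kappa_j\ne0$, for each state $\sigma$ there are $x'$ and $y'$ with $\nabla q_{j,\sigma}(x,x')=(-y,y')$. Then $(x,x')$ minimizes the convex function $q_{j,\sigma}(x_{j-1},x_j)+yx_{j-1}-y'x_j$. Adding this function to the previous objective shows that, at parameter $y'$, the history $(\omega,\sigma)$ is the unique best among those ending in $\sigma$.

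Let $[-U,U]$, with $U>0$, contain all these values $y'$. Let $W_\sigma(y')$ be the optimal value among histories ending in $\sigma$, which is continuous in $y'$. Now redefine
$$f_{j,\mathrm{late}}(x,x')=q_{j,\mathrm{late}}(x,x'-b)+3U(x'-b)+\tfrac32Ub .$$
The optimal late value becomes $W_{\mathrm{late}}(y'-3U)-b(y'-\tfrac32U)$. For large $b$, the early state wins on all of $[-U,U]$ and the late state wins on all of $[2U,4U]$. This completes the induction.

At $j=N$, each history is thus the unique best one for some fixed value of $x_N$. Apply Proposition 3.1 with $\Lambda$ above the corresponding $2^N$ values of $\sum f$. Each regular segmentation is then the unique minimizer in $H_n(z)$ for some $z$, so their $2^N$ quadratics are distinct pieces of $H_n$. They all have $K=2N+1$ segments, which gives the constrained case. ∎

### 5.2 Twin states

A *group* consists of three consecutive switches of types $1,2,1$, separated by two plateaus of mass $p$. We consider the mirror states (late, early, late) and (early, late, early). We call them *twins* if they give the same quadratic form in the two outer levels, once the two inner levels are minimized out.

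Put $a=a_1+a_2$ and $d=p+2s-\theta_1-\theta_2$. By (2), in the first state the inner levels have matrix
$$\begin{pmatrix}d&-\kappa_2\\-\kappa_2&d+a\end{pmatrix},\qquad\text{with determinant }\Delta=d(d+a)-\kappa_2^2 .$$
Apart from terms that do not depend on the state, minimizing over them leaves
$$a_1x^2-\frac{\kappa_1^2}{\Delta}\big((d+a)x^2+2\kappa_2xx'+dx'^2\big).$$
The second state gives the same expression with $x$ and $x'$ exchanged. So the states are twins if
$$a_1\Delta=\kappa_1^2\,a .\tag{3}$$
We solve (3) in each case of Theorem 1.

**Case 1, design (a).** Take $w_1=1/641000$, $w_2=1/100$, $a=7/100$ and $d=40$. Define the rational number $a_1$ by (3), and let $a_2=a-a_1$. Then
$$h_1=a_1/w_1=6.9997\ldots,\qquad h_2=a_2/w_2=6.9989\ldots,\qquad p>38 .$$
Let $q_0$ be a common denominator of $w_1,w_2,a_1,a_2$ and $p$. For $\rho=1-1/q$ we have $1/\tau=q(q-1)$, so all lengths are integers when $q_0$ divides $q$.

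**Case 2, design (a).** Take $h_1=h_2=7$, $k_1=1$, $k_2=4999$, and plateaus of length $2\cdot10^7$. Equation (3) becomes $(2+\tau)^2\Delta=5000$. The left side is below $4400$ at $\tau=1.6\cdot10^{-6}$ and above $6700$ at $\tau=2\cdot10^{-6}$. So there is an algebraic root between these values. It satisfies the conditions of design (a) and gives $\rho\in(0.998,0.999)$.

**Case 3, design (c).** Here $p=2s\tau$, and (3) reads $h_1\Delta/\kappa_1^2=h_1+h_2$. Let $\tau_0\ge\max(20,1/\rho_0)$, $h_1=1000$ and $h_2>h_1(2\tau_0+2)^2$.

At $\tau=\tau_0$, the ratio $\Delta/\kappa_1^2$ tends to $(2\tau_0+2)^2-1$ as $s\to\infty$. We can therefore fix $s\ge2h_2^2$ for which the left side is smaller than the right side at $\tau_0$. The left side tends to infinity with $\tau$, so there is an algebraic root $\tau>\tau_0$. It gives $\rho<1/\tau<\rho_0$.

### 5.3 Reduction from Subset Sum

Given integers $b_1,\dots,b_r$ and $b$, it is NP-hard to decide whether $\sum\chi_ib_i=b$ for some $\chi\in\{0,1\}^r$ [7].

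Take a staircase of $r$ groups satisfying (3), so that $N=3r$ and $n=O(r)$. Label the states of each switch $0$ and $1$, in such a way that the twin states of a group are $000$ and $111$. Let $X_i=x_{3i}$, for $0\le i\le r$, be the outer levels of the groups.

Suppose every group is in a twin state. Minimizing $\sum_jq_{j,\sigma_j}$ over the inner levels gives a form $G(X)$ that does not depend on which twins are chosen. It is tridiagonal with nonzero off-diagonal entries.

The form $G-\tau X_0^2$ is positive definite, because plateau $0$ has mass larger than $\tau$. Completing squares writes it as a positive combination of $X_r^2$ and of terms $(X_{i-1}-l_iX_i)^2$ with $l_i\neq0$. With $\xi_i=l_1\cdots l_iX_i$, we obtain
$$G=\omega_0\xi_0^2+\sum_{i=1}^r\omega_i(\xi_i-\xi_{i-1})^2+\omega_{r+1}\xi_r^2,\qquad\omega_i>0 .$$
Let $\Lambda=1/\sum_{i=0}^{r+1}\omega_i^{-1}$. We obtain $f_{j,\sigma}$ from $q_{j,\sigma}$ in three steps.

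- In state $1$, replace each inner level $x$ of the group by $x-U$, where $U$ is chosen below.
- Split the affine function $\omega_i\big(b_i^2+2b_i\xi_{i-1}-2b_i\xi_i\big)$ between the first and last switches of group $i$, and add the two parts in state $1$.
- Add $\omega_{r+1}(b^2-2b\xi_r)$ to both states of the last switch.

If some group is not in a twin state, two switches with different labels share an inner level $x$. They contribute at least $\tau x^2+\tau(x-U)^2\ge\tau U^2/2$. The added affine terms involve only the $X_i$, and their sum with $\tau\sum X_i^2$ is bounded below independently of $U$. So a value of $U$ with polynomially many digits ensures $\sum f\ge\Lambda$ in this case.

If each group $i$ is in the twin state $\chi_i\chi_i\chi_i$, the shifts by $U$ disappear when the inner levels are minimized out. What remains is
$$\omega_0\xi_0^2+\sum_{i=1}^r\omega_i(\xi_i-\xi_{i-1}-\chi_ib_i)^2+\omega_{r+1}(\xi_r-b)^2 .\tag{4}$$
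By the Cauchy–Schwarz inequality, the minimum of (4) is $\Lambda\big(\sum\chi_ib_i-b\big)^2$.

Apply Proposition 3.1 and put $g=\rho\varepsilon^2\Lambda$. Then
$$\min_mF(m)=C\ \text{ if the instance has a solution},\qquad\min_mF(m)\ge C+g\ \text{ otherwise}.\tag{5}$$
In the first case the optimum has $K=2N+1$ segments, so the constrained problem also decides the instance.

All quantities come from linear algebra over the fixed field $\mathbb Q(\rho)$. They have polynomial size, and $\log(1/g)$ is polynomially bounded. If $\rho$ is irrational, we round $Y$ and $\beta$ to polynomially many digits, changing every cost by less than $g/4$. This proves NP-hardness.

By the sparsification lemma [6], ETH excludes a $2^{o(v)}$ algorithm for 3-SAT with $v$ variables and clauses in total. The standard reduction to Subset Sum produces $O(v)$ integers of $O(v)$ bits, so $n=O(v)$. This completes the proof of Theorem 1. ∎

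### 5.4 Unknown coefficient

We prove Corollary 2 by adding a transient that forces $\varphi$ to be close to $\rho$. Start from an instance (5) with $\rho=1-1/q$. Extend it backwards by $Y_t=\rho^{1-t}Y_1$ for $t\le0$. By (1), $L$ is invariant under time reversal. So for $u\le1$, the loss on $[\![u,n]\!]$ satisfies
$$L_{[u,n]}(e)=L_{[1,n]}(e)+\sum_{u\le t\le0}(e_t-\rho e_{t+1})^2 .\tag{6}$$
The new signal is $Y'_t=Y_t+\rho^{t+3M}$, for $-5M\le t\le n$.

Suppose the Subset Sum instance has a solution. Then (4) vanishes, so $\xi_0=0$ and the optimal fit has $\mu_1=0$. Extend this fit by zero and take $\varphi=\rho$. The transient cancels, and by (6) the new penalized criterion is at most $C$.

Conversely, suppose that some $(\varphi,m,\mu)$ has criterion at most $C+g/2$. Then $|m|=O(n)$. For polynomially large $M$, any $M$ consecutive indices contain $2q+1$ consecutive points with no change-point. Below, the implied constants are independent of $M$ and have polynomially many digits. With $e=Y'-\mu$, every innovation $e_t-\varphi e_{t-1}$ is $O(1)$.

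Take such a run in $[-5M,-4M)$. The difference of two consecutive innovations on it is $(\rho-\varphi)(\rho-1)\rho^{t+3M}+O(1)$ for some $t\le-4M$. Hence $\varphi-\rho=O(\rho^M)$.

Take another such run in $[-2M,-M)$, ending at $u$. On it, $Y$ and $Y'$ are $O(\rho^M)$, so $\mu_u=O(1)$. By recursion, $e_t=O(1)$ for all $t\ge u$. Since $2q(1-\rho)^2\ge1-\rho^2$, the $2q$ squared innovations of the run sum to at least $(1-\rho^2)(Y_u-\mu_u)^2-O(\rho^M)$.

In each later term, replacing $(\varphi,Y')$ by $(\rho,Y)$ costs $O(\rho^M)$. By (6), the criterion is therefore at least $\min F-O((M+n)\rho^M)$. For polynomially large $M$ this forces $\min F<C+g$, so the instance has a solution. The same argument applies with $K=2N+1$ fixed. ∎

## 6 Complexity on noisy data

We prove Theorem 4. The algorithm is the grid heuristic of [10], completed by a certificate of optimality. The analysis follows the strategy of Beier and Vöcking [2], which is to show that the gap $\Gamma$ between the two smallest values of $F$ is rarely small.

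Let $\langle\cdot,\cdot\rangle$ be the inner product of $L$. We use the bounds $(1-\rho^2)\max e_t^2\le L(e)\le4\sum e_t^2$. Since $\min F\le\beta n$, every optimal fit satisfies $|\mu_t-Y_t|\le A:=\sqrt{\beta n/(1-\rho^2)}$.

### 6.1 A certified grid

Restrict each $\mu_t$ to the points of $\eta\mathbb Z$ within $A+\eta$ of $Y_t$, and let $F_\eta\ge F$ be the resulting cost. If $m^*$ is optimal, rounding its fit and using Pythagoras' theorem gives $F_\eta(m^*)\le F(m^*)+n\eta^2$.

A DP over the pairs $(t,\mu_t)$ finds a minimizer $\hat m$ of $F_\eta$ in $O(\beta n^2/\eta^2)$ operations. A second pass finds $\min_{m\ne\hat m}F_\eta(m)$, using one extra bit to record a departure from $\hat m$. If this value exceeds $F_\eta(\hat m)+n\eta^2$, then $\hat m$ is optimal and we stop. Otherwise we halve $\eta$.

We start with $n\eta^2=1$. The test succeeds as soon as $2n\eta^2<\Gamma$, so the run-time is $O(\beta n^3/\min(\Gamma,1))$. An exhaustive search run in parallel ensures termination on every input.

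### 6.2 The gap

Suppose $\Gamma\le\epsilon\le1/2$, and let $\mu,\mu'$ be the fits of the two best segmentations. Removing a jump of size $z$ by shifting one segment saves $\beta$ and, by Pythagoras' theorem, costs at most $4nz^2$. So both fits jump by at least $z_0=(8n)^{-1/2}$ at each of their change-points. Their change-points differ, hence $|\mu_t-\mu'_t|\ge z_0/2$ for some $t$.

Fix $t$, and let $v$ satisfy $\langle v,e\rangle=e_t$ for all $e$. Consider the convex function
$$\psi(y)=\max_{m,\ \mu\in V_m}\{2\langle y,\mu\rangle-L(\mu)-\beta|m|\}.$$
For $u=3\epsilon/z_0$, let $D_t=\psi(Y+uv)+\psi(Y-uv)-2\psi(Y)\ge0$. If the event above occurs at coordinate $t$, using $\mu$ and $\mu'$ in the first two maxima gives $D_t\ge uz_0-2\epsilon=\epsilon$.

Let $\hat\mu(y)$ be an optimal fit for the data $y$. The derivative of $\psi$ along $v$ is $2\hat\mu_t$ almost everywhere. Differentiating the Gaussian density gives
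$$\frac{d^2}{du^2}\mathbb E\,\psi(Y+uv)=2\,\mathbb E\big[(\hat\mu_t(Y+uv)-\mu^*_t-uv_t)Z_t\big]=O(A),$$
because the first factor in the expectation is at most $A+|Z_t|$ in absolute value. So $\mathbb ED_t=O(Au^2)$.

Markov's inequality and a union bound over $t$ give $\mathbb P(\Gamma\le\epsilon)=O(nAu^2/\epsilon)$. The jump estimate in fact holds with $z_0=\sqrt{\beta/(8n)}$, since $\epsilon\le\beta/2$. With this value the bound is $O(n^{5/2}\epsilon)$. Taking $\epsilon$ of order $\alpha n^{-5/2}$ proves the theorem. ∎

## A Lemmas and proofs

We first find a signal on which exactly the regular segmentations are optimal, and then perturb it.

### A.1 Rigidity of the staircase

Define
$$B(\mu)=\tau\sum_t(T_t-\mu_t)^2+\sum_{t>s}(\mu_t-\mu_{t-s}-\delta_t)^2+\partial(T-\mu).$$
We call the terms of the two sums *fit terms* and *lag terms*. In designs (a) and (b), $\delta$ takes the values $h-1,\,-h-1,\,-h-1,\,h-1$ at the four boundaries of each switch, and is zero elsewhere. In design (c), $\delta_t=T_t-T_{t-s}$. In all cases the quadratic part of $B$ is $Q$.

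**Lemma A.1.** *The quantity $\min_{\mu\in V_m}B(\mu)+\lambda|m|$ has the same value for all regular $m$, and is attained at the nominal fit. For every other $m$ it is larger, by at least a positive constant that depends only on the design.*

**Proof for design (a).** Assign to each switch the terms and penalties of its runs and boundaries, and half of those inside each adjacent plateau. What is left over is nonnegative and vanishes at a nominal fit.

Fix a switch. Let $S\subset\{1,2,3,4\}$ be the set of its boundaries that belong to $m$, and let $z_i$ be the jump at boundary $i$. We subtract the constant $\sum_{i=1}^4\delta_i^2$ from its cost. The boundaries then contribute
$$\sum_{i\in S}(z_i-\delta_i)^2+n_+c_++n_-c_-,$$
where $n_+=|S\cap\{1,4\}|$, $n_-=|S\cap\{2,3\}|$ and
$$c_+=64-(h-1)^2\in[28,28.12],\qquad c_-=64-(h+1)^2\in[0,0.16].$$
Both nominal fits cost $\nu=c_++c_-+wh(h-1)\le28.7$.

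A change-point inside a run or an adjacent plateau makes the cost at least $32$. Otherwise the two plateaus are constant, with deviations $x,x'$ from the target, and they contribute at least $16(x^2+x'^2)$. Since $\sum_Sz_i=x'-x-2$, the Cauchy–Schwarz inequality bounds the cost below by
$$28n_++\frac{\big(2+n_+(h-1)-n_-(h+1)\big)^2}{n_++n_-+1/8}.$$
This gives the following values.

| $(n_+,n_-)$ | $(0,0)$ | $(0,1)$ | $(0,2)$ | $(1,0)$, $(1,2)$ | $(2,\cdot)$ |
|---|---|---|---|---|---|
| lower bound | 32 | 31 | 91 | 48 | 56 |

It remains to treat $n_+=n_-=1$. If $S=\{1,2\}$, runs 2 and 3 share a level. Their target has mean $-1$, so their fit terms sum to at least $wh(h-1)$, and the cost is at least $\nu$.

If $S=\{1,3\}$, runs 1 and 2 have level $h+u$, with $u=x+z_1-\delta_1$. The cost is then at least
$$c_++c_-+\tfrac{16}{17}u^2+w(h-1)(h+u)^2\ \ge\ c_++c_-+0.9\,wh^2(h-1)\ \ge\ \nu+w .$$
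The first inequality follows by minimizing over $u$ and using $w(h-1)\le0.06$. The sets $\{3,4\}$ and $\{2,4\}$ are symmetric to these two. ∎

**Proof for design (b).** Consider the window made of a switch and $100k$ points on each side. Terms outside the windows are nonnegative and vanish at a nominal fit, and a change-point there costs $\lambda$. The window has five blocks, with masses $w\cdot(100,1,6,1,100)$ and targets $(1,7,0,-7,-1)$. A nominal fit costs $42w+50w+100$, from fit terms, penalties and lag terms respectively.

First let $\mu$ be constant on blocks, with a set of jumps that is neither early nor late. Merging an outer block with its neighbour costs more than $35w$, and merging the middle block with a neighbour costs $42w$. We obtain:

- with four jumps, a cost of at least $100w$;
- with three jumps, at least $110w$;
- with two jumps, fit terms of at least $70w$;
- with one jump, the same bound on the fit terms, as it belongs to one of those pairs;
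- with no jump, at least $200w$.

So fit terms and penalties total at least $95w>92w+100$.

For general $\mu$, let $\mu'$ take on each block a value of $\mu$ in that block which is closest to the target. This increases neither the fit terms nor the number of jumps. By the above, we may assume that $\mu'$ has the jumps of one of the two states, say the early one. The fit terms of $\mu$ are then at least $42w$, so we may also assume that $m$ has exactly two change-points in the window.

Both precede the point selected in the middle block. So boundaries 3 and 4 contribute $100$ to the lag terms, and the cost is at least nominal. Equality forces $\mu'$ to be the nominal fit and $|T-\mu|=|T-\mu'|$ everywhere. As $\mu$ takes the values $1,7,-1$ in this order, we get $\mu=\mu'$. There are finitely many patterns of change-points in a window, and each minimum is attained, so the gap is a positive constant. ∎

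**Proof for design (c).** Let $e=T-\mu$ and $D(e)=\sum_{t>s}(e_t-e_{t-s})^2$. After division by $\tau$, the cost is
$$\sum_te_t^2+\tfrac34|m|+\big(D(e)+\partial(e)\big)/\tau .$$
The window of a switch now extends $s$ points on each side. Call it *good* if its change-points are those of the early or the late state.

Let $e^0$ be the nominal residual on the good windows, and zero elsewhere. In a good window, $e^0$ sums to zero and is supported on two runs where $e-e^0$ is constant. The translates of these runs by $\pm s$ lie in the plateau parts of the window, where $e$ is constant. Hence
$$\sum_te^0_t(2e_t-e_{t-s}-e_{t+s})=2\sum_t(e_t^0)^2=D(e^0).$$
Expanding $D(e-e^0)\ge0$ gives $D(e)\ge2\sum_t(e^0_t)^2$. Each good window therefore accounts for at least its nominal cost, which is $(1+2/\tau)(1-J)+3/2\le2.6$.

In the other windows we count only fit terms and penalties. Call the two points with targets $\pm1$ spikes. A spike that is not a segment by itself costs at least $0.49$. If there is at most one change-point within $100$ points of a spike, then the spike shares its level with $100$ neighbours and costs at least $0.98$. The neighbourhoods of the two spikes are disjoint. With no change-point, the plateau parts alone cost $2sJ^2\ge4$. We obtain:

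| change-points | 0 | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|---|
| lower bound | 4 | $0.75+1.96$ | $1.5+0.98+0.49$ | $2.25+0.49$ | 3 |

All these values exceed $2.7$. A change-point outside the windows costs a further $3/4$. ∎

### A.2 Linear perturbations

**Lemma A.2.** *Prescribe, for each switch and each of its states, an affine function of the two adjacent plateau deviations, with coefficients $O(\varepsilon)$. For small $\varepsilon$, there is a linear form $\ell$ with coefficients $O(\varepsilon)$ and the following property. On every regular $V_m$, after minimizing over the isolated runs, replacing $B$ by $B+\ell$ adds the prescribed functions and a constant independent of $m$.*

**Proof.** By Lemma A.1, on a regular $V_m$ the function $B$ equals a constant plus $Q$ of the deviation from the nominal fit.

Let $y_1,y_2,y_3$ be the values of $\mu$ at one point of each run of a switch, and add $-2(u_1y_1+u_2y_2+u_3y_3)$. Write $x,x'$ for the plateau deviations. After minimizing over the isolated run, and up to a common constant, the cost increases by
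$$\begin{aligned}\text{early:}\quad&-2\theta u_1(x+x')-\theta u_1^2-2(u_2+u_3)x'-2J(hu_1-u_2-u_3),\\ \text{late:}\quad&-2\theta u_3(x+x')-\theta u_3^2-2(u_1+u_2)x-2J(u_1+u_2-hu_3).\end{aligned}$$
Put $v_1=u_3-u_1$, $v_3=u_1+u_3$ and $v_2=u_2+v_3/2$. The late increase minus the early increase is
$$\big((1-2\theta)v_1-2v_2\big)x+\big((1-2\theta)v_1+2v_2\big)x'+(2Jh-\theta v_1)v_3-4Jv_2 .$$
Since $\theta<1/2$, the prescribed difference of slopes determines $v_1$ and $v_2$. For small $\varepsilon$, the prescribed difference of constants then determines $v_3$. All three are $O(\varepsilon)$. The remaining linear part is common to the two states, and we set it with linear terms on the plateaus. ∎

### A.3 Proof of Proposition 3.1

The difference $\varepsilon^2f_{j,\sigma}(x/\varepsilon,x'/\varepsilon)-q_{j,\sigma}(x,x')$ is affine, with coefficients $O(\varepsilon)$. Let $\ell$ be given by Lemma A.2 for these functions.

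Since $Q(e)\ge\tau\sum e_t^2$, solving two linear systems gives $Y^0$ and $Y$ such that, up to additive constants,
$$B(\mu)=Q(Y^0-\mu),\qquad B(\mu)+\ell(\mu)=Q(Y-\mu).$$
Moreover $Y-Y^0=O(\varepsilon)$. Multiplying by $\rho$ proves Control, for some constant $C$.

For the signal $Y^0$, all regular segmentations have the same penalized cost $C^0$, and by Lemma A.1 all others exceed it by a fixed gap. At a nominal fit the gradient of $B$ has bounded entries, so $C^0=O(n)$.

For each $m$, $\sqrt{R(m)}$ is the distance from the signal to $V_m$ in the norm $\sqrt L$. Passing from $Y^0$ to $Y$ therefore changes every $R(m)$ by at most
$$2\sqrt{L(Y^0)\,L(Y-Y^0)}+L(Y-Y^0)=O(\varepsilon).$$
In particular $C=C^0+O(\varepsilon)$. For small $\varepsilon$ we obtain $C=O(n)$ and Exclusion.

When $\rho$ is algebraic, all the implied constants have polynomially many digits, so a rational $\varepsilon$ with polynomially many digits is small enough. The construction uses only field operations and linear systems over $\mathbb Q(\rho)$. This proves Size. ∎
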